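# Sparse Tensor Response Regression from a Cold Start: A Sharp Threshold and the Optimal Number of Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse tensor response regression is fitted by alternating updates, whose guarantees presuppose a good initial value. We determine how many updates are needed without one. Our lower bounds are unconditional. They apply to every algorithm that reads the responses through adaptively chosen contractions, with unlimited computation in between. For a symmetric $d\times d$ response with an $s$-sparse component and signal-to-noise ratio $\lambda$, there is a sharp transition at $\lambda^2=d$. Above it, $O(\log d)$ contractions suffice. Below it, and down to the statistical limit, the optimal number is $sd/\lambda^2$ up to logarithmic factors, at every sparsity level. This determines the matrix-vector complexity of sparse principal component analysis in the spiked Wigner model. For responses of order $m\ge3$, convergence in polylogarithmically many contractions begins at $\lambda^2=d^{m-1}$, up to logarithmic factors. The main proof combines high moments of a capped likelihood ratio with the theorem of Park and Pham on selector processes.

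# 1 Introduction

Sun and Li (2017) introduced STORE, a regression model whose response is an image or a brain connectivity matrix and whose coefficient is sparse and of low rank. They fit it by alternating truncated power updates. From a point within a small constant distance of the truth, their error bound decays geometrically to a statistical error that involves the dimension only through its logarithm. Their algorithm, however, starts from random vectors. This leaves open whether such a method can find its own way to the truth, and at what price in subjects and iterations.

Analyzing one update rule would not settle the question. One could change the truncation level, add momentum, restart, or design the next direction from everything seen so far. All these methods touch the data in the same way: they contract the responses along all modes but one. We therefore count contractions and leave everything else unrestricted.

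## 1.1 Our proposal

Consider $n$ subjects and a rank-one coefficient of weight $w$ with $s$-sparse factors in $\mathbb R^d$. The problem depends on $n$ and $w$ through $\lambda^2\asymp nw^2$, and accurate estimation is possible once $\lambda^2\gg s\log d$. Let $N^*$ be the smallest number of contractions that yields an estimate correlated with the truth. For a symmetric matrix response and any fixed $\epsilon>0$, we prove

$$
N^*=\begin{cases}\widetilde\Theta\big(sd/\lambda^2\big), & Cs\log d\le\lambda^2\le(1-\epsilon)d,\\[2pt] O(\log d), & \lambda^2\ge\max\{(1+\epsilon)d,\ Cs\log d\}.\end{cases}
$$

When $s$ is a power of $d$, a change of one percent in the sample size thus moves the cost from logarithmic to polynomial. Sparsity does not improve the threshold of the ordinary power method, even by a constant factor, until nearly $s$ contractions have been spent. At the planted clique scaling $\lambda=s$, the cost is $\widetilde\Theta(d/s)$ up to $s=(1-\epsilon)\sqrt d$, and it falls to $O(\log d)$ at $s=(1+\epsilon)\sqrt d$.

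For non-symmetric responses of order $m\ge3$, we show that $N^*$ lies between $d^{m-1}/\lambda^2$ and $sd^{m-1}/\lambda^2$, up to logarithmic factors. The first value is the correct one when $\lambda^2$ is above $s^{m-2}d$. The second is the correct one when $\lambda^2\le d/s$, provided different modes are updated on different samples. We do not determine $N^*$ more precisely in the remaining tensor cases.

## 1.2 Related works and our contributions

Three lines of research are related to ours.

The first analyzes particular iterations. Yuan and Zhang (2013) and Sun et al. (2017) study truncated power methods from a warm start. Richard and Montanari (2014) and Wu and Zhou (2024) study the tensor power method for a dense spike from a random start, where the scale $\lambda^2\approx d^{m-1}$ already appears. Lovig et al. (2025) design local search methods for sparse tensors. These results place no limit on other update rules.

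The second gives lower bounds for adaptive algorithms, and is closest to this article.

- Simchowitz, El Alaoui and Recht (2018) prove logarithmic lower bounds on the number of matrix-vector products for a dense spike above the spectral threshold. We borrow their orthogonalization of queries and the idea of truncating a likelihood ratio.
- Celentano, Montanari and Wu (2020) characterize general first-order methods with a bounded number of iterations.
- Rashtchian et al. (2021) derive query lower bounds for planted problems from communication complexity.
- The preprint arXiv:2612.43030 studies query complexity for a dense spherical spike.
- The adaptive sensing argument of Arias-Castro, Candès and Davenport (2013) transfers directly to our setting. It gives the bound $d^{m-1}/\lambda^2$ of Theorem 2(a).

For matrices the last bound is only a constant near $\lambda^2=d$. Our main contribution is the missing factor $s$, valid up to the exact threshold. To our knowledge, no polynomial lower bound was known there for general adaptive algorithms.

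The third studies running time under hardness conjectures or through low-degree polynomials (Berthet and Rigollet, 2013; Brennan and Bresler, 2020; Choo and d'Orsi, 2021). Our bounds need no conjecture, but they count contractions and do not bound running time. They do not exclude entrywise thresholding, which inspects the whole response and corresponds to $d^{m-1}$ contractions. They do show that the regime in which $d$ grows exponentially with $n$ cannot be reached by a few alternating updates.

## 1.3 Notations and structure

Write $L=\log d$. For unit vectors let $D(u,v)=\{1-\langle u,v\rangle^2\}^{1/2}$. As in Sun and Li (2017), $\eta(\mathcal A,s)$ is the largest value of $|\langle\mathcal A,u_1\circ\cdots\circ u_m\rangle|$ over $s$-sparse unit vectors. The order $m$ and the tolerance $\epsilon\in(0,1)$ are fixed. The constants $c,C$ depend only on these two, and $d$ is sufficiently large in terms of them. The symbol $\widetilde\Theta$ hides powers of $L$.

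Section 2 defines the model and the class of algorithms. Section 3 gives procedures that attain the bounds, and Section 4 states the results. The proofs are in the appendix.

# 2 Model

We observe

$$\mathcal Y_i=w\,x_i\;u_1\circ\cdots\circ u_m+\mathcal E_i,\qquad i=1,\dots,n,\tag{1}$$

where the $u_j\in\mathbb R^d$ are $s$-sparse unit vectors and $\sum_ix_i^2=n$. This is STORE with one predictor and one component. Lower bounds for (1) carry over to more predictors and components, since the additional parameters may be disclosed to the algorithm.

**Definition 1.** In one *contraction*, the algorithm chooses a mode $j$ and a tensor $q$ of order $m-1$. For every subject it receives the vector in $\mathbb R^d$ obtained by contracting $\mathcal Y_i$ with $q$ along the other modes. The answers are exact. The choices and the final estimate may be any measurable functions of the design, the earlier answers and internal randomness.

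For a matrix, a contraction returns $\mathcal Y_1q,\dots,\mathcal Y_nq$. Each truncated power update in Step 1 of the STORE algorithm costs one contraction. So does each update of a predictor loading in its Step 2.

Rotate the subjects by an orthogonal matrix with first row $(x_1,\dots,x_n)/\sqrt n$. Under the Gaussian errors of Section 4.1, the last $n-1$ rotated responses are independent pure noise, which an algorithm can generate itself. It is therefore equivalent to have contraction access to a single array,

$$\mathbf Y=\lambda uu^\top+\mathbf W\qquad\text{or}\qquad\mathcal T=\lambda\,u_1\circ\cdots\circ u_m+\mathcal G.\tag{2}$$

Here $\mathbf W$ is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. The tensor $\mathcal G$ has independent $N(0,1)$ entries.

# 3 Estimation

## 3.1 Algorithm

We describe the procedure for $\mathcal T$. It also applies to $\mathbf Y$. Indeed, if $\mathbf A$ is an independent antisymmetric matrix with $N(0,1)$ entries above the diagonal, then $(\mathbf Y+\mathbf A)/\sqrt2$ is an instance of $\mathcal T$ with $m=2$ and strength $\lambda/\sqrt2$. To *truncate* a vector means to keep its $s$ largest entries in magnitude and normalize.

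**Step 1: find a warm start.** Use one of the following.

- *Spectral start, for $\mathbf Y$.* Split the data into two independent parts. Run $O(L)$ power iterations on the larger part, multiply the result by the smaller part, and truncate.
- *Sketch start.* Fix a mode $j$. For each $l\ne j$, divide $[d]$ into $t$ nearly equal groups. Let the rows of $\mathbf R_l\in\mathbb R^{t\times d}$ be normalized random sign vectors supported on these groups. Using $t^{m-1}$ contractions, multiply $\mathcal T$ by $\mathbf R_l$ in every mode $l\neq j$. Find the best rank-one fit with $s$-sparse factors by exhaustive search. Repeat a constant number of times, and take $\widehat u_j$ from the fit of largest norm. Do this for every $j$.
- *Probe start with $r\in\{1,2\}$ free modes.* Contract the other $m-r$ modes with independent probes from Lemma 1, and repeat. If $r=1$, truncate the resulting vector whose $s$ largest entries have the greatest norm. If $r=2$, run $O(L)$ power iterations on each resulting matrix, and truncate the pair of vectors that attains the largest value. Do this until every mode has been free.

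**Step 2: refine.** For each mode, contract $\mathcal T$ with the warm starts of the other modes and truncate.

**Lemma 1.** *For each $\tau\in[1/d,1/s]$ there is an efficiently sampled random unit vector $z$ such that, for every $s$-sparse unit vector $u$,*

$$\mathbb P\{\langle z,u\rangle^2\ge c\tau/L\}\ge c/(d\tau L).$$

## 3.2 Tuning parameter selection

We take $s$ and $\lambda$ as known, which the lower bounds also allow. Let $C'$ be a large constant. The sketch start uses

$$t=\big\lceil4d\,(C'sL/\lambda^2)^{1/(m-1)}\big\rceil .$$

With $F_1=sL$ and $F_2=d$, the probe start uses

$$\tau=\max\big\{1/d,\ C'L\,(F_r/\lambda^2)^{1/(m-r)}\big\}$$

and $\lceil L(d\tau L)^{m-r}\rceil$ repetitions.

# 4 Theory

## 4.1 Assumptions

We use the two error distributions treated by Sun and Li (2017).

**Assumption 1** (Symmetric matrix error). *We have $m=2$, $u_1=u_2=u$ and $\mathcal E_i=(\mathbf G_i+\mathbf G_i^\top)/2$, where all entries of all $\mathbf G_i$ are independent $N(0,1)$. Then $\lambda^2=2nw^2$.*

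**Assumption 2** (Gaussian tensor error). *All entries of all $\mathcal E_i$ are independent $N(0,1)$. Then $\lambda^2=nw^2$.*

We say that $N$ contractions are *insufficient* if, for every algorithm using at most $N$ of them and returning unit vectors $\widehat u_j$, there are $s$-sparse factors for which

$$\mathbb P\Big\{\max_j\langle\widehat u_j,u_j\rangle^2\ge\epsilon\Big\}\le\epsilon .$$

We say that they are *sufficient* if some algorithm using at most $N$ of them satisfies, for all $s$-sparse factors,

$$\mathbb P\Big\{\max_jD(\widehat u_j,u_j)\le C_0\sqrt{s\log d}\,/\lambda\Big\}\ge1-\epsilon .$$

Here $C_0=C_0(m,\epsilon)$ does not depend on the large constants $C$ below.

## 4.2 Main result

**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) If $s\le\lambda^2\le(1-\epsilon)d$, then $c\,sd/(\lambda^2\log^3d)$ contractions are insufficient.*

*(b) If $\lambda^2\ge Cs\log d$, then $C(1+sd\log d/\lambda^2)$ contractions are sufficient.*

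*(c) If in addition $\lambda^2\ge(1+\epsilon)d$, then $C\log d$ contractions are sufficient.*

The critical sample size is thus $n=d/(2w^2)$. Below it, subjects and updates can be exchanged according to $n\,N^*=\widetilde\Theta(sd/w^2)$.

We outline the proof of (a). For orthonormal queries $q_t$, call $\lambda^2\sum_t\langle q_t,u\rangle^2$ the *energy* collected. Energy $R^2$ yields a log-likelihood ratio of about $R^2/2$. If the support looks random to the queries, aligning the signs well enough to produce that energy has probability about $\exp\{-R^2d/(2\lambda^2)\}$. For $\lambda^2<d$, the information gained cannot pay for the alignment.

The difficulty is the support. An algorithm can concentrate its queries on some coordinates and hit many active ones by chance. We therefore separate lightly and heavily queried coordinates. A light active coordinate can be moved at almost no cost in likelihood, and this gives the sharp constant. Heavy coordinates cannot be moved in this way. For them we show that sets of active coordinates remain hard to locate while the energy is below $s/\log^2d$, and we convert this into a spectral bound by the selector theorem. The connection between such spread conditions and planted models appears in Mossel et al. (2022).

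## 4.3 Gaussian tensor error

**Theorem 2.** *Under Assumption 2, the following hold for every $m\ge2$.*

*(a) $c\,d^{m-1}/\lambda^2$ contractions are insufficient.*

*(b) If $\lambda^2\ge CsL$, then $C(1+sLd^{m-1}/\lambda^2)$ contractions are sufficient. If $\lambda^2\ge C(sL)^m$, then $CL^{2m}(1+sd^{m-1}/\lambda^2)$ are sufficient in polynomial time.*

*(c) If $m\ge3$ and $\lambda^2\ge C(sL)^{m-2}d$, then $CL^{2m-2}(1+d^{m-1}/\lambda^2)$ contractions are sufficient in polynomial time.*

For three-dimensional images with $s\le d/\log^2d$, a polylogarithmic number of updates therefore requires $nw^2\ge d^2/\mathrm{polylog}\,d$, and $nw^2\ge d^2$ is enough.

## 4.4 Mode-wise sample splitting

Suppose the algorithm has $m$ independent samples from (1), and every contraction that leaves mode $j$ free uses the $j$th sample. The procedures behind Theorem 2(b) work unchanged. The next result shows that they are then optimal for small samples.

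**Theorem 3.** *Under Assumption 2 and mode-wise sample splitting, if $s\le\lambda^2\le d/s$, then $c\,sd^{m-1}/(\lambda^2\log^4d)$ contractions are insufficient.*

# Appendix

Section A1 collects the tools. Section A2 proves the main lower bound, and Section A3 contains the remaining proofs.

## A1 Auxiliary lemmas

**Lemma 2** (Park and Pham, 2024). *There is a universal $K_0\ge1$ with the following property. Let $H$ be a finite set, and let $H_\pi$ contain each element independently with probability $\pi\in(0,1)$. Let $\Phi(T)=\sup_f\sum_{a\in T}f(a)$, where $f$ ranges over a collection of nonnegative functions and $0<\mathbb E\Phi(H_\pi)<\infty$. Then there is a family $\mathcal W$ of subsets of $H$ with $\sum_{G\in\mathcal W}\pi^{|G|}\le1/2$, such that every $T\subseteq H$ with $\Phi(T)\ge K_0\mathbb E\Phi(H_\pi)$ contains a member of $\mathcal W$.*

**Lemma 3.** *(i) If the $g_t$ are independent standard Gaussian vectors and the $h_t$ are predictable, then*

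$$\mathbb P\Big\{\sum_t\langle h_t,g_t\rangle\ge x,\ \sum_t\|h_t\|^2\le v\Big\}\le e^{-x^2/(2v)}.$$

*(ii) (Tropp, 2011.) If the $\Delta_i$ are symmetric $N\times N$ martingale differences with $\Delta_i\preceq\mu\mathbf I$, then*

$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_i\Delta_i\Big)\ge x,\ \Big\|\sum_i\mathbb E_{i-1}\Delta_i^2\Big\|\le v\Big\}\le N\exp\Big(-\frac{x^2/2}{v+\mu x/3}\Big).$$

*(iii) (Tropp, 2015, Theorem 5.1.1.) If the $N\times N$ matrices $0\preceq X_i\preceq\mathbf I$ are independent, then $\mathbb E\|\sum_iX_i\|\le2\|\sum_i\mathbb EX_i\|+\log N$.*

Part (i) is the usual exponential martingale bound.

**Lemma 4.** *Let $\Theta\neq0$ be a rank-one tensor of order $k\le m$ with $s$-sparse factors, and let $\widehat\Theta$ be a best fit of this form to $\Theta+\mathcal G$. Then*

$$\|\widehat\Theta-\Theta\|_F\le2^{1+k/2}\eta(\mathcal G,2s),$$

*and corresponding factors are within distance $D\le\|\widehat\Theta-\Theta\|_F/\|\Theta\|_F$. If $\mathcal G$ has independent $N(0,1)$ entries and sides at most $d$, then $\eta(\mathcal G,2s)\le C\sqrt{sL}$ with probability at least $1-d^{-m-2}$.*

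## A2 Proof of Theorem 1(a)

### A2.1 The prior and a capped experiment

Put $b=\lfloor d/s\rfloor$, and divide the first $sb$ coordinates into $s$ blocks of size $b$. The *block prior* picks an independent uniform location $a_i$ and sign $\sigma_i$ in each block $i$, and sets

$$u=s^{-1/2}\sum_i\sigma_ie_{a_i}.$$

Note that $\mathbb Euu^\top\preceq\mathbf I/(sb)$ and $sb\ge d/2$.

The construction in this subsection and the next is shared with Theorem 3, so we allow $h\le m$ independent vectors $u_1,\dots,u_h$ from this prior. For Theorem 1, $h=1$. Let $\omega$ denote all locations and signs, and let $S$ be the disjoint union of the supports. Consider a transcript $Y=(y_1,\dots,y_N)$ of the form

$$y_t=\xi_tu_{j_t}+g_t,\qquad g_t\sim N(0,\mathbf I_d)\text{ independent}.\tag{A1}$$

Here $j_t$ is a function of $y_{<t}$, and $\xi_t$ is a function of $(y_{<t},\omega)$. Internal randomness is held fixed. Let $\mathbb P$ be the joint law of $(\omega,Y)$. Let $\mathbb P_0$ be the law under which $y_t=g_t$ and $\omega$ is independent of $Y$.

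Fix a constant $\delta\in(0,1/2]$. Let $\ell$ be the least even integer not below $L$, and set

$$\theta=\delta^2/\ell^2,\qquad R^2=\theta s.$$

Let $\phi$ equal $1$ on $[0,(1-\delta)R]$, equal $0$ on $[R,\infty)$, and be linear in between. Define

$$\widetilde\xi_t=\xi_t\,\phi\big(\|(\xi_1,\dots,\xi_t)\|\big).$$

For any two sequences $\xi,\xi'$,

$$\|\widetilde\xi\|\le R,\qquad\|\widetilde\xi-\widetilde\xi'\|\le(3/\delta)\|\xi-\xi'\|.\tag{A2}$$

To see this, write $\phi_t,\phi_t'$ for the cutoff values. The entries of $\xi$ with $\phi_t>0$ form a vector of norm at most $R$, which gives the first bound. Considering separately $\phi_t\ge\phi_t'$ and $\phi_t<\phi_t'$ gives

$$|\widetilde\xi_t-\widetilde\xi_t'|\le|\xi_t-\xi_t'|+\frac{\|\xi-\xi'\|}{\delta R}\big(|\xi_t|1_{\phi_t>0}+|\xi_t'|1_{\phi_t'>0}\big),$$

and the second bound follows.

Let $\widetilde{\mathbb P}$ be the law obtained by using $\widetilde\xi_t$ in place of $\xi_t$ in (A1). Its density with respect to $\mathbb P_0$ is

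$$Z_\omega(Y)=\exp\Big\{\sum_t\widetilde\xi_t\langle u_{j_t},y_t\rangle-\tfrac12\|\widetilde\xi\|^2\Big\}.$$

On the event $\{\|\xi\|\le(1-\delta)R\}$ this is also the density of $\mathbb P$. Hence

$$\mathrm{TV}(\mathbb P,\widetilde{\mathbb P})\le\widetilde{\mathbb P}\{\|\xi\|>(1-\delta)R\}=\mathbb P\{\|\xi\|>(1-\delta)R\}.\tag{A3}$$

### A2.2 The support remains spread

For a set $U$ with at most one coordinate per block, let $Z_U(Y)$ be the average of $Z_\omega(Y)$ under the prior conditioned on $U\subseteq S$. Other sets are never contained in $S$, and we put $Z_U=0$ for them. For every $F\ge0$,

$$\widetilde{\mathbb E}\big[1_{U\subseteq S}F(Y)\big]=b^{-|U|}\,\mathbb E_0[Z_UF].\tag{A4}$$

**Lemma 5.** *Let $k_1=\lceil\delta^2\theta s/b\rceil$ and $C_1=2he^6$. The event*

$$\mathcal S=\big\{Z_U\le C_1^{|U|}\ \text{ for all }U\subseteq S\text{ with }|U|\ge k_1\big\}$$

*has $\widetilde{\mathbb P}$-probability $1-O(1/d)$.*

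*Proof.* Fix $U$ of size $k\ge k_1$ with at most one coordinate per block. Draw $\omega^1,\dots,\omega^\ell$ independently from the prior conditioned on $U\subseteq S$, and put $X_{rr'}=s\max_j|\langle u_j^r,u_j^{r'}\rangle|$.

The product $\prod_rZ_{\omega^r}$ equals the likelihood ratio for the sum of the $\ell$ drifts, multiplied by

$$\exp\Big\{\sum_{r<r'}\sum_t\widetilde\xi^r_t\widetilde\xi^{r'}_t\langle u^r_{j_t},u^{r'}_{j_t}\rangle\Big\}\le\exp\Big\{\theta\sum_{r<r'}X_{rr'}\Big\}.$$

The inequality uses (A2). Its right side does not depend on $Y$, and a likelihood ratio has $\mathbb P_0$-mean one.

Split the pairs $r<r'$ into $\ell-1$ perfect matchings. The pairs within a matching are independent. Hölder's inequality, with $x=\theta(\ell-1)\le1$, therefore gives

$$\mathbb E_0Z_U^\ell\le\big(\mathbb Ee^{xX_{12}}\big)^{\ell/2}.$$

The blocks meeting $U$ contribute at most $k$ to $X_{12}$. Each other block contributes an independent fair sign to its inner product with probability $1/b$, and zero otherwise. Thus

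$$\mathbb Ee^{xX_{12}}\le2he^{xk}\Big(1+\frac{\cosh x-1}b\Big)^s\le2he^{k+x^2s/b}\le2he^{2k},$$

because $x^2s/b\le\delta^2\theta s/b\le k$. It follows that $\mathbb E_0Z_U^\ell\le(2he^2)^{k\ell/2}$.

By (A4) and $\ell-1\ge\ell/2$,

$$\widetilde{\mathbb P}\{U\subseteq S,\ Z_U>C_1^k\}\le b^{-k}C_1^{-k(\ell-1)}\mathbb E_0Z_U^\ell\le b^{-k}e^{-2k\ell}.$$

There are $\binom{hs}kb^k$ such sets $U$. Summing over them and over $k\ge k_1$ gives at most $\sum_{k\geq1}(h/d)^k$. ∎

### A2.3 Reduction to an energy bound

Now take $h=1$ and $\delta=\epsilon/200$. We may assume $s\le\epsilon d/2$, since otherwise we can use sparsity $\lfloor\epsilon d/2\rfloor$ and decrease $c$. Then

$$\gamma^2:=\lambda^2/(sb)\le1-\epsilon/2.$$

If no contraction is made, then $\mathbb E\langle\widehat u,u\rangle^2\le2/d$ and the claim holds. Otherwise append $\widehat u$ as a last query, which at most doubles $N$. We may assume that the queries $q_1,\dots,q_N$ are orthonormal, replacing a redundant query by any new direction. Note that $N\le d$, and that

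$$E:=\gamma^2N\le4c\,s/L^3.\tag{A5}$$

Let $\Pi_t$ project onto the orthogonal complement of $q_1,\dots,q_{t-1}$. By symmetry of $\mathbf Y$, the only new part of $\mathbf Yq_t$ is $\Pi_t\mathbf Yq_t$. By orthogonal invariance and induction, $\Pi_t\mathbf W\Pi_t$ is, given $u$ and the past, a fresh matrix of the same ensemble on the range of $\Pi_t$. Therefore

$$\Pi_t\mathbf Yq_t\sim N\big(\xi_t\Pi_tu,\ \Pi_t+q_tq_t^\top\big),\qquad\xi_t=\lambda\langle q_t,u\rangle.$$

This can be simulated from (A1) as $\Pi_ty_t+\zeta_tq_t$, with an independent $\zeta_t\sim N(0,1)$. So we may give the algorithm the observations (A1).

Suppose first that $s<L^3$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P)=\frac12\mathbb E_0\|\xi\|^2\le E/2\le2c$, while $\mathbb E_0\langle\widehat u,u\rangle^2\le2/d$. Pinsker's inequality proves the claim.

Assume from now on that $s\ge L^3$, so that $R^2$ is at least a constant multiple of $L$. Since $\widehat u$ lies in the span of the queries, $\lambda^2\langle\widehat u,u\rangle^2\le\|\xi\|^2$. Also $R^2/\lambda^2\le\theta<\epsilon$. By (A3), it suffices to prove

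$$\widetilde{\mathbb P}\{\|\xi\|>(1-\delta)R\}\le\epsilon.\tag{A6}$$

For each block coordinate $a$, let $v_a=(\lambda/\sqrt s)(q_{1a},\dots,q_{Na})\in\mathbb R^N$. These vectors are functions of $Y$, and

$$\xi=\sum_{i=1}^s\sigma_iv_{a_i},\qquad\sum_av_av_a^\top\preceq\gamma^2b\,\mathbf I,\qquad\sum_a\|v_a\|^2\le bE.\tag{A7}$$

Set $\mu=\delta^4/(2000L)$ and $H_0=\{a:\|v_a\|^2>\mu\}$. Let $H$ be the union of $H_0$ and all blocks that contain more than $\delta b$ elements of $H_0$. Call the coordinates in $H$ *heavy* and the others *light*. Then $|H|\le|H_0|/\delta$, and a block with any light coordinate has at least $(1-\delta)b$ of them. Split the sum in (A7) accordingly as $\xi=\xi^{\rm heavy}+\xi^{\rm light}$.

### A2.4 The heavy coordinates

**Lemma 6.** *If $c$ is small enough, then $\widetilde{\mathbb P}\{\|\xi^{\rm heavy}\|>2\delta R\}\le\epsilon/2+o(1)$.*

*Proof.* Let $\nu_a=\max\{\|v_a\|^2,\mu\}$. Since $\mu|H_0|\le bE$, we have

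$$\sum_{a\in H}\nu_a\le bE+\mu|H|\le2bE/\delta.$$

Put $A=4C_1/\epsilon$, $\pi=A/b$, $A_1=2AE/\delta$ and $A_2=3A/\mu$. For $T\subseteq H$ define

$$\Phi(T)=\max\Big\{\frac1{A_1}\sum_{a\in T}\nu_a,\ \ \frac1{A_2}\Big\|\sum_{a\in T}\frac{v_av_a^\top}{\nu_a}\Big\|\Big\}.$$

This has the form required by Lemma 2, because the matrix norm equals $\sup_{\|z\|=1}\sum_{a\in T}\langle v_a,z\rangle^2/\nu_a$.

We claim that, with probability at least $1-\epsilon/2-o(1)$, there is $U\subseteq S\cap H$ such that

$$|U|<k_1,\qquad\Phi\big((S\cap H)\setminus U\big)\le2K_0.\tag{A8}$$

If $H$ is empty or $\pi\ge1$, then $\Phi(H)\le1$ by (A7), and $U=\emptyset$ works. Otherwise fix $Y$. By (A7) and Lemma 3(iii), the two terms in $\Phi(H_\pi)$ have means at most $1$ and $(2A/\mu+L)/A_2\le1$. So $\mathbb E\Phi(H_\pi)\le2$.

Let $\mathcal W(Y)$ be a family given by Lemma 2. Choosing the first valid one among the finitely many candidates makes it measurable. Let $\mathcal U(Y)$ consist of all unions of pairwise disjoint members of $\mathcal W(Y)$. Then

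$$\sum_{V\in\mathcal U(Y)}\pi^{|V|}\le\prod_{G\in\mathcal W(Y)}(1+\pi^{|G|})\le2.$$

Take a maximal disjoint collection of members of $\mathcal W(Y)$ contained in $S\cap H$, and let $U$ be its union. The rest of $S\cap H$ contains no member of $\mathcal W(Y)$, so the second condition in (A8) holds. By (A4),

$$\widetilde{\mathbb P}\{\mathcal S,\ |U|\ge k_1\}\le\mathbb E_0\sum_{V\in\mathcal U(Y),\,|V|\ge k_1}\Big(\frac{C_1}b\Big)^{|V|}\le\frac{2C_1}A=\frac\epsilon2.$$

Together with Lemma 5, this proves the claim.

Now suppose (A8) holds. Then $|U|\le k_1-1<\delta^2R^2/b$. By (A7), the coordinates in $U$ contribute a vector of squared norm at most $b|U|\le\delta^2R^2$.

For the remaining heavy coordinates, write $\sigma_iv_{a_i}=(\sigma_i\sqrt{\nu_{a_i}})(v_{a_i}/\sqrt{\nu_{a_i}})$. Their sum has squared norm at most

$$(2K_0)^2A_1A_2=\frac{24K_0^2A^2E}{\delta\mu}.$$

By (A5), this is at most a constant times $c\,s/L^2$. It is therefore at most $\delta^2R^2$ when $c$ is small. ∎

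### A2.5 The light coordinates

Let $X_i=v_{a_i}v_{a_i}^\top1_{a_i\notin H}$ and $\Gamma=\sum_iX_i$.

**Lemma 7.** *With $\widetilde{\mathbb P}$-probability $1-o(1)$,*

$$\|\Gamma\|\le1-\epsilon/4,\qquad\operatorname{tr}\Gamma\le\epsilon\delta R^2/8.\tag{A9}$$

*Proof.* Fix a block $i$ and a signed coordinate in it. Let $\omega'$ be $\omega$ with $(a_i,\sigma_i)$ replaced by that choice. Evaluate both secrets on the same transcript, and put $h_t=\widetilde\xi_t'u'-\widetilde\xi_tu$. Under $\widetilde{\mathbb P}$,

$$\log(Z_{\omega'}/Z_\omega)=\sum_t\langle h_t,g_t\rangle-\tfrac12\sum_t\|h_t\|^2,$$

and $h_t$ is predictable given $\omega$.

If the old and new coordinates both turn out to be light, then $\|\xi-\xi'\|\le2\sqrt\mu$. Also $\|u-u'\|\le2/\sqrt s$. By (A2), for large $d$,

$$\sum_t\|h_t\|^2\le\big(6\sqrt\mu/\delta+2\sqrt\theta\big)^2\le\frac{\delta^2}{25L}.$$

By Lemma 3(i) with $x=\delta/2$, the probability that both coordinates are light and $Z_{\omega'}<e^{-\delta}Z_\omega$ is at most $e^{-25L/8}\le d^{-3}$. Let $\mathcal B_i$ be the event that this happens for some replacement in block $i$. Then

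$$\sum_i\widetilde{\mathbb P}(\mathcal B_i)\le2d^{-2}.\tag{A12}$$

Given $Y$ and all other blocks, the law of $(a_i,\sigma_i)$ is proportional to $Z_\omega$. A light value for which $\mathcal B_i$ does not occur therefore has conditional probability at most $e^\delta/\{2(1-\delta)b\}$.

Write $\mathbb E_{i-1}$ for expectation under $\widetilde{\mathbb P}$ given $Y$ and the first $i-1$ blocks, and put $\beta_i=\mathbb E_{i-1}1_{\mathcal B_i}$. Averaging over the later blocks gives

$$\mathbb E_{i-1}[X_i1_{\mathcal B_i^c}]\preceq\frac{1+3\delta}b\sum_{a\in\text{block }i}v_av_a^\top,\qquad\operatorname{tr}\mathbb E_{i-1}[X_i1_{\mathcal B_i}]\le\mu\beta_i.$$

By (A7) and (A12), $\widetilde{\mathbb E}\operatorname{tr}\Gamma\le2E+1=o(R^2)$. Markov's inequality gives the trace bound.

By (A12) again, $\sum_i\beta_i\le\delta$ with probability $1-o(1)$. On that event,

$$\Big\|\sum_i\mathbb E_{i-1}X_i\Big\|\le(1+3\delta)\gamma^2+\delta\le1-\epsilon/2+4\delta\le1.$$

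The differences $\Delta_i=X_i-\mathbb E_{i-1}X_i$ satisfy $\Delta_i\preceq\mu\mathbf I$ and $\mathbb E_{i-1}\Delta_i^2\preceq\mu\,\mathbb E_{i-1}X_i$. Lemma 3(ii), with $x=\delta$ and $v=\mu$, shows that $\sum_i\Delta_i\preceq\delta\mathbf I$ outside a further event of probability at most $d\,e^{-\delta^2/(4\mu)}=o(1)$. Hence $\|\Gamma\|\le1-\epsilon/2+5\delta\le1-\epsilon/4$. ∎

### A2.6 Completion of the proof

Under $\mathbb P_0$, the signs are independent and fair given $Y$ and $S$, and these two determine $\Gamma$. Suppose (A9) holds, and put $\beta=1+\epsilon/8$, so that $\beta\|\Gamma\|\le1-\epsilon/8$. With an auxiliary $g\sim N(0,\mathbf I_N)$ and the inequality $\cosh x\le e^{x^2/2}$,

$$\mathbb E_\sigma e^{\beta\|\xi^{\rm light}\|^2/2}=\mathbb E_g\mathbb E_\sigma e^{\sqrt\beta\langle g,\xi^{\rm light}\rangle}\le\det(\mathbf I-\beta\Gamma)^{-1/2}\le e^{8\operatorname{tr}\Gamma/\epsilon}\le e^{\delta R^2}.$$

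Let $\mathcal A$ be the event that (A9) holds and $\|\xi^{\rm light}\|>(1-3\delta)R$. By Markov's inequality,

$$\mathbb P_0(\mathcal A)\le\exp\big\{\delta R^2-\tfrac12\beta(1-3\delta)^2R^2\big\}.$$

By (A2) and Lemma 3(i), $\log Z_\omega\le(\frac12+\delta)R^2$ outside an event of $\widetilde{\mathbb P}$-probability $e^{-\delta^2R^2/2}$. Changing measure,

$$\widetilde{\mathbb P}(\mathcal A)\le e^{-\delta^2R^2/2}+e^{(1/2+\delta)R^2}\,\mathbb P_0(\mathcal A)\le e^{-\delta^2R^2/2}+e^{(6\delta-\epsilon/16)R^2}=o(1).$$

Combine this with Lemmas 6 and 7. With $\widetilde{\mathbb P}$-probability at least $1-\epsilon/2-o(1)$,

$$\|\xi\|\le(1-3\delta)R+2\delta R=(1-\delta)R.$$

This proves (A6), and with it Theorem 1(a). ∎

## A3 Proofs of lemmas and remaining theorems

### A3.1 Proof of Lemma 1

Let $u_{(k)}$ be the $k$th largest magnitude of an entry of $u$. Summing over powers of two $k\le s$ gives $\sum_kku_{(k)}^2\ge1$. So one of them satisfies $u_{(k)}^2\ge c/(kL)$.

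Guess $k$ uniformly among these powers. Let $z$ be a normalized random sign vector on a uniformly random set of size $k'=\lfloor1/(k\tau)\rfloor\in[1,d/k]$. For the correct guess, this set meets the $k$ largest entries of $u$ with probability at least $1-e^{-kk'/d}\ge1/(4d\tau)$. Given that it does, the sign at one such entry ensures, with probability at least $1/2$, that $\langle z,u\rangle^2\ge u_{(k)}^2/k'\ge c\tau/L$. ∎

### A3.2 Proof of Lemma 4

Optimality gives $\|\widehat\Theta-\Theta\|_F^2\le2\langle\mathcal G,\widehat\Theta-\Theta\rangle$. In each mode, the two factors span a space with an orthonormal basis of at most two $2s$-sparse vectors. Expanding the difference in the product basis and applying the Cauchy–Schwarz inequality gives the first bound. Projecting one mode orthogonally to the fitted factor gives the second. The last claim is a union bound over at most $d^{2sk}$ supports and, for each, a product net of size $C^{s}$. ∎

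### A3.3 Proofs of Theorem 1(b,c) and Theorem 2(b,c)

**Refinement.** Suppose the warm starts are $s$-sparse and satisfy $|\langle\widehat u_j,u_j\rangle|\ge1/2$. Each contraction in Step 2 equals $\lambda'u_j+g$, where $|\lambda'|\ge2^{1-m}\lambda$ and $\eta(g,2s)\le\eta(\mathcal G,2s)$. Lemma 4 with $k=1$ gives the required accuracy. It remains to verify Step 1.

**Sketch start.** The condition $\lambda^2\ge CsL$ ensures $t\le d$. Each $\mathbf R_l$ has orthonormal rows, so the sketched noise is standard Gaussian. Each $\mathbf R_lu_l$ is $s$-sparse, and

$$\mathbb E\|\mathbf R_lu_l\|^2\ge t/(2d),\qquad\mathbb E\|\mathbf R_lu_l\|^4\le3\big(\mathbb E\|\mathbf R_lu_l\|^2\big)^2.$$

By the Paley–Zygmund inequality, with probability at least $12^{1-m}$ the sketched signal has squared norm at least $\lambda^2(t/4d)^{m-1}\ge C'sL$. With a constant number of repetitions, this happens at least once for every mode, with probability at least $1-\epsilon/2$.

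By Lemma 4, all fits have error $O(\sqrt{sL})$ with probability $1-o(1)$. The fit of largest norm therefore comes from a signal of norm at least $(\sqrt{C'}-O(1))\sqrt{sL}$. Its $j$th factor is a warm start when $C'$ is large. The cost is $O(t^{m-1})$. This proves Theorem 1(b) and the first part of Theorem 2(b).

**Probe start.** The hypotheses on $\lambda$ ensure $\tau\le1/s$. By Lemma 1, with probability $1-o(1)$, some repetition has squared signal strength at least $cC'F_r$. Each repetition has standard Gaussian noise, and there are fewer than $d^{m+1}$ repetitions. For $r=1$, Lemma 4 holds for all of them at once, and we conclude as for the sketch.

For $r=2$, with probability $1-o(1)$ every noise matrix has norm at most $3\sqrt d$. With the same probability, $O(L)$ power iterations from a random start find, for every resulting matrix $\mathbf M$, unit vectors with $x^\top\mathbf My\ge0.99\|\mathbf M\|$. The selected value is then a large multiple of $\sqrt d$. This forces the product of the overlaps of $x$ and $y$ with the two true factors to exceed $0.98$ in magnitude. Keeping the $s$ largest entries at most doubles the distance to an $s$-sparse vector, so truncation yields warm starts.

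Substituting the values of Section 3.2 gives the costs $CL^{2m}(1+sd^{m-1}/\lambda^2)$ for $r=1$ and $CL^{2m-2}(1+d^{m-1}/\lambda^2)$ for $r=2$.

**Spectral start.** Draw an independent copy $\mathbf W'$ of $\mathbf W$, and choose $\varphi$ with $\cos^2\varphi=(1+\epsilon/2)/(1+\epsilon)$. The matrices

$$\mathbf Y_1=\mathbf Y\cos\varphi+\mathbf W'\sin\varphi,\qquad\mathbf Y_2=\mathbf Y\sin\varphi-\mathbf W'\cos\varphi$$

are independent instances of (2), with strengths $\lambda\cos\varphi$ and $\lambda\sin\varphi$. Let $\mathbf W_1$ be the noise in $\mathbf Y_1$.

For fixed $\gamma>1$, the top eigenvalue of $\gamma uu^\top+\mathbf W/\sqrt d$ tends in probability to $\gamma+1/\gamma$, while $\|\mathbf W\|/\sqrt d\to2$ (Benaych-Georges and Nadakuditi, 2011). By monotonicity in $\lambda$, we have $\lambda_{\max}(\mathbf Y_1)\ge(1+c)\|\mathbf W_1\|$ with probability $1-o(1)$. By interlacing, all other eigenvalues have magnitude at most $\|\mathbf W_1\|$. The top eigenvector $x$ satisfies

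$$\lambda\cos\varphi\,\langle x,u\rangle^2\ge\lambda_{\max}(\mathbf Y_1)-\|\mathbf W_1\|\ge c'\lambda .$$

Hence $O(L)$ power iterations give a unit vector $\widehat x$ that has constant overlap with $u$ and is independent of $\mathbf Y_2$. The noise coordinates of $\mathbf Y_2\widehat x$ have variance at most $2$, so they are all $O(\sqrt L)$ with probability $1-o(1)$. Lemma 4 with $k=1$ proves Theorem 1(c). ∎

### A3.4 Proof of Theorem 2(a)

Draw the factors independently from the block prior. The $N$ contractions reveal at most $Nd$ linear measurements of $\mathcal T$. After Gram–Schmidt orthogonalization, these have adaptively chosen unit directions $\mathcal A_l$ and independent standard Gaussian noise. Let $\mathbb P_0$ be the joint law of the factors and the measurements when the signal is removed. Then

$$\mathrm{KL}(\mathbb P_0\|\mathbb P)=\frac{\lambda^2}2\,\mathbb E_0\sum_l\langle\mathcal A_l,u_1\circ\cdots\circ u_m\rangle^2\le\frac{\lambda^2Nd}{2(sb)^m}\le2^{m-1}c.$$

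Since $\mathbb E_0\langle\widehat u_j,u_j\rangle^2\le2/d$, Pinsker's inequality completes the proof. ∎

### A3.5 Proof of Theorem 3

Orthonormalize the queries within each mode. The observations then have the form (A1), with $h=m$ and $\xi_t=\lambda\langle q_t,\circ_{l\ne j_t}u_l\rangle$. Take $\delta=1/2$. The hypothesis gives $s\le b$ and $\lambda^2\le2b$, so $k_1=1$ in Lemma 5.

Let $P_j$ project onto the span of the queries in mode $j$. Then $\sum_j\operatorname{tr}P_j=\sum_j\|P_j\|_F^2=N$, and

$$\|\xi\|^2\le\frac{\lambda^2}{s^{m-1}}\sum_j\sum_{e,f}|P_j(e,f)|\;1\{\text{all coordinates of }e\text{ and }f\text{ lie in }S\},$$

where $e$ and $f$ range over $(m-1)$-tuples of block coordinates.

A pair that differs in $r$ positions involves $m-1+r$ coordinates, and there are at most $C(sb)^{m-1+r}$ such pairs. Put $E=\lambda^2N/(sb)^{m-1}\le Cc\,s/L^4$. Apply (A4) on the event $\mathcal S$, using the trace for $r=0$ and the Cauchy–Schwarz inequality for $r\ge1$. This gives

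$$\widetilde{\mathbb E}\big[1_{\mathcal S}\|\xi\|^2\big]\le CE+C\sum_{r=1}^{m-1}\sqrt{E\lambda^2(s/b)^r}\le C\big(E+\sqrt{Es}\big)\le C\sqrt c\,R^2.$$

By Markov's inequality, Lemma 5 and (A3), $\mathrm{TV}(\mathbb P,\widetilde{\mathbb P})\le\epsilon/2$ when $c$ is small. Applying (A4) to single coordinates and to pairs also gives

$$\widetilde{\mathbb E}\big[1_{\mathcal S}\langle\widehat u_j,u_j\rangle^2\big]\le\frac1s\Big(\frac{C_1}b+\frac{C_1^2d}{b^2}\Big)=O(1/b)=o(1).$$

Markov's inequality completes the proof. ∎
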